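# Concavity of the blockmodel entropy and an Arrhenius law for edge rewiring

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study simple graphs on $N$ vertices with an arbitrary prescribed degree sequence and a fixed partition into $B$ blocks. We prove that the microcanonical entropy is concave in the matrix of edge counts between blocks, up to a displacement of $O(B^2\ln B)$ edges and an error of $O(B^2\ln B\ln N)$. We then show that this entropy determines the speed of Metropolis edge rewiring. For any energy that is a $\Lambda$-Lipschitz function of the edge counts, the logarithm of the relaxation time equals the free-energy barrier up to $O(B^8(\Lambda+\ln N))$. For fixed $B$ and $\Lambda=O(\ln N)$, every convex energy of this kind gives polynomial mixing. As an application, for fixed $B$ we sample the ensemble with exact edge counts, and approximate its entropy, in polynomial time, provided the entropy gains at most $O(\ln N)$ per edge when the counts are changed. The main tool is a continuous necklace-splitting theorem.

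## I. INTRODUCTION

The degree-corrected stochastic blockmodel [1] describes a network by its degrees and by the numbers $e_{rs}$ of edges between groups of vertices. Peixoto [2] studied its microcanonical entropy $\mathcal S(e)=\ln\Omega(e)$, where $\Omega(e)$ counts the graphs with these parameters. For hard degree constraints he obtained approximations in the sparse limit, and noted that no formula is known for general degree sequences.

Two uses of the entropy in [2] depend on its general properties more than on a formula. First, networks are generated by Metropolis rewiring with fluctuating $e_{rs}$, and this ensemble is taken to be equivalent to the one with fixed $e_{rs}$. Such an equivalence amounts to concavity of $\mathcal S$ [3]. It is not automatic, and it fails for the degree constraints themselves [4,5]. Second, evolving networks with an energy $U(e)$ are described through the free energy $U(e)-\mathcal S(e)$. For this description to capture the dynamics, there must be no slow degree of freedom that the matrix $e$ fails to see.

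Here we prove quantitative forms of both properties for every degree sequence.

For $U=0$, polynomial mixing of edge rewiring is the conjecture of Kannan, Tetali and Vempala [6]. After results for regular [7] and P-stable [8] sequences, it was proved in 2026 by Fu, Qin and Wang for bipartite graphs [9] and by OpenAI for simple graphs [10]. Both proofs use spectral inequalities for the uniform measure. Approximate counting with prescribed degrees is also now possible on any host graph [11], but this does not cover prescribed edge counts between blocks.

Less is known when those counts are constrained. Amanatidis and Kleer proved rapid mixing for two blocks of constant degree [12]. For a bounded number of blocks, the existence of a graph can be decided in randomized polynomial time [13]. Swaps that preserve $e$ do not in general connect the ensemble [14,15]. We know of no earlier concavity theorem, or characterization of the relaxation time, for general blocks and degrees. The case $U=0$ of our argument gives a different proof of polynomial mixing, with a much worse exponent than [10].

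We use the encoding method of Jerrum and Sinclair [16], with the random pairings of [7]. The mountain-climbing theorem has been used in such arguments to control one edge count [12,17], and to analyze switches of perfect matchings [18]. Topological splitting was applied to matchings with several budgets in [19]. There are two new ingredients. One is a condition on sets of arcs, which we call balance, that lets us restore the degrees without any assumption on them. The other is a theorem that moves a balanced set continuously while controlling any fixed number of counts.

Section II defines the ensembles and states the results. Section III constructs graphs intermediate between two given ones, and Sec. IV deduces concavity. Section V proves the splitting theorem, which is applied to the dynamics in Sec. VI and to sampling in Sec. VII.

## II. HARD, SOFT AND GIBBS ENSEMBLES

Let $\mathcal G$ be the set of simple graphs on $N$ labelled vertices with degrees $\{k_i\}$ and $E$ edges. We assume $|\mathcal G|\ge2$. Fix a partition into $B$ blocks. As in [2], $e_{rs}(G)$ is the number of edges between blocks $r$ and $s$, counted twice if $r=s$. We put
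$$q=B(B+1)/2,\qquad \|e\|=\tfrac12\sum_{rs}|e_{rs}|,$$
so that a single edge has norm one.

A matrix is *graphical* if it equals $e(G)$ for some $G\in\mathcal G$. There are at most $(E+1)^q\le N^{2q}$ graphical matrices. Their convex hull is denoted by $\mathcal P$.

### A. Hard and soft block constraints

The *hard* ensemble is uniform on the $\Omega(e)$ graphs of $\mathcal G$ with matrix $e$. For $x\in\mathcal P$, the *soft* ensemble is the distribution on $\mathcal G$ of largest Shannon entropy with $\langle e(G)\rangle=x$. The degrees are exact in both. The soft entropy $\mathcal S_{\rm soft}$ is concave and nonnegative, and $\mathcal S(e)\le\mathcal S_{\rm soft}(e)$ for graphical $e$. Our first result is a converse.

**Theorem 1.** *Let $\rho=20q\lceil\log_2(q+1)\rceil$. For every $x\in\mathcal P$ there is a graphical matrix $e$ with*
$$\|e-x\|\le\rho,\qquad \mathcal S(e)\ge\mathcal S_{\rm soft}(x)-4\rho\ln N. \tag{1}$$

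The number of blocks may grow with $N$. Both errors are $o(E)$ as long as $B^2\ln B\ln N=o(E)$.

Call a graphical matrix $e$ *$\Lambda$-stable* if
$$\mathcal S(e')\le\mathcal S(e)+\Lambda\|e'-e\|\quad\text{for all graphical }e'. \tag{2}$$
Unlike P-stability, this condition does not perturb the degrees. For such a matrix, Theorem 1 with $x=e$ gives equivalence without displacement:
$$0\le\mathcal S_{\rm soft}(e)-\mathcal S(e)\le\rho(\Lambda+4\ln N). \tag{3}$$

### B. Gibbs ensembles and rewiring

Let $U:\mathcal P\to\mathbb R$ satisfy $|U(x)-U(y)|\le\Lambda\|x-y\|$, and let $\pi(G)\propto\exp[-U(e(G))]$.

The rewiring chain stays put with probability $1/2$. Otherwise it chooses two edges, and one of the two other pairings of their ends, uniformly at random. If the result is a new simple graph $G'$, the move is called a *swap*, and is accepted with probability $\min(1,\pi(G')/\pi(G))$.

The relaxation time is $\tau=\sup_\varphi\operatorname{Var}_\pi(\varphi)/\mathcal D_\pi(\varphi)$ over nonconstant $\varphi$, where for any positive weights $w$ we write
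$$\mathcal D_w(\varphi)=\frac1{2E(E-1)}\sum_{\text{swaps }\{G,G'\}}\min(w(G),w(G'))\,[\varphi(G)-\varphi(G')]^2. \tag{4}$$
The time needed to reach total variation distance $\epsilon$ from any initial graph is at most of order $\tau[N^2(1+\Lambda)+\ln(1/\epsilon)]$.

On graphical matrices define the free energy $\mathcal F=U-\mathcal S$, and fix a minimizer $x^*$. A *path* is a sequence of graphical matrices with consecutive distances at most $4$. Paths exist between any two, since swaps connect $\mathcal G$. The *barrier* is
$$\Delta=\max_x\ \min_{\text{paths from }x\text{ to }x^*}\ \max_{y\text{ on the path}}[\mathcal F(y)-\mathcal F(x)].$$

**Theorem 2.** *There is an absolute constant $C$ such that, for every degree sequence, partition and $\Lambda$-Lipschitz energy,*
$$N^{-4q}\exp\Delta\ \le\ \tau\ \le\ \exp\!\big[\Delta+Cq^4(\Lambda+\ln N)\big]. \tag{5}$$
*If $U$ is also convex, then $\tau\le\exp[Cq^4(\Lambda+\ln N)]$.*

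**Theorem 3.** *Fix $B$. Given the degrees, the partition, $\Lambda$ and a $\Lambda$-stable matrix $e$, one can sample the hard ensemble within total variation distance $\epsilon$. One can also estimate $\mathcal S(e)$ within $\pm\epsilon$, with probability at least $3/4$. Both take time polynomial in $N$, $\exp\Lambda$ and $1/\epsilon$.*

Section VII gives three broad classes of matrices that are $O(\ln N)$-stable.

## III. INTERPOLATING BETWEEN TWO GRAPHS

### A. Balanced sets

A *loop* is an oriented circle with a continuous, piecewise linear *height* $h$ whose slopes are nonzero. Step functions that agree almost everywhere are identified. For a step function $f$, let $\operatorname{var}f$ be the sum of the absolute values of its jumps. A set $A$ has *at most $c$ arcs* if $\operatorname{var}1_A\le2c$.

The *flux* of $f$ through the level $y$ is
$$\Phi_f(y)=\sum_{\theta:\,h(\theta)=y}f(\theta)\operatorname{sgn}h'(\theta).$$
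We call $f$ *balanced* if $\Phi_f=0$ almost everywhere, and a set balanced if its indicator is. Balanced functions form a vector space containing the constants.

**Lemma 1.** *Let $f$ be an integer step function with $\operatorname{var}f\le2r$. List, with multiplicity, the heights of its upward jumps and the heights of its downward jumps. The following are equivalent:*

1. *$f$ is balanced;*
2. *$\int f\,d(h^j)=0$ for $j=1,\dots,r$;*
3. *the two lists agree as multisets.*

*Proof.* For every polynomial $P$, a change of variables and integration by parts give
$$\int\Phi_f(y)P'(y)\,dy=\int f\,d(P\circ h)=\sum_{\rm down}P(h)-\sum_{\rm up}P(h).$$
Thus 1 implies 2. The lists have the same length, which is at most $r$, so 2 implies 3 by Newton's identities. Under 3, the compactly supported function $\Phi_f$ is orthogonal to all polynomials, so it vanishes. ∎

Several loops $C_1,\dots,C_p$ can be *stacked* into one. Rescale the height of $C_a$ by an increasing affine map so that its range is $[a-1,a]$. Cut $C_a$ at a minimum and at a maximum, obtaining a rising part and a falling part, which need not be monotone. Concatenate the rising parts in the order $1,\dots,p$, and then the falling parts in the order $p,\dots,1$.

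A level in $(a-1,a)$ meets only $C_a$. Therefore *a function is balanced on the stack if and only if it is balanced on each $C_a$.*

### B. From balanced sets to graphs

The construction works for any statistic
$$e(G)=\sum_{ij\in G}\xi_{ij},\qquad \xi_{ij}\in\mathbb R^q,\quad\|\xi_{ij}\|\le1, \tag{6}$$
with any norm on $\mathbb R^q$. Rank the vertices from $1$ to $N$ in order of nondecreasing degree, and fix an order on vertex pairs.

Let $G,G'\in\mathcal G$. Each vertex $v$ meets the same number $a_v$ of edges of $G\setminus G'$ and of $G'\setminus G$. A *pairing* $\psi$ matches these two sets of edges at every vertex. Give the triple $(G,G',\psi)$ the *weight* $1/\prod_va_v!$. For fixed $G,G'$ the weights sum to one.

The pairing decomposes $G\triangle G'$ into closed alternating trails, which we order by their smallest edges. Orient each trail and divide it into *links*. A link consists of an edge $ux\in G\setminus G'$ followed by an edge $xv\in G'\setminus G$, so $u\ne v$. *Applying* the link replaces $ux$ by $xv$, which transfers one unit of degree from $u$ to $v$. Applying any set of links to $G$ gives a simple graph.

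Represent the link by a unit interval on which the height goes linearly from the rank of $u$ to the rank of $v$. Spread the vector mass $\xi_{xv}-\xi_{ux}$ uniformly over this interval. Each trail is now a loop, and we call their stack the *necklace* of the triple. It carries a vector measure $\mu$ of total mass $e(G')-e(G)$. If $G=G'$ the necklace is empty, and we set $T=G$ below.

**Lemma 2.** *For every triple, one can assign a graph $T(A)\in\mathcal G$ to each balanced subset $A$ of the necklace, with $T(\emptyset)=G$ and $T(\text{whole necklace})=G'$. For balanced sets with at most $c$ arcs, $c\ge1$, the following hold.*

*(a) $\|e(T(A))-e(G)-\mu(A)\|\le10c$.*

*(b) For a fixed triple, $T(A)$ takes at most $N^{5c}$ values. If $A\triangle A'$ has length less than one, then $|T(A)\triangle T(A')|\le20c$.*

*(c) For fixed $T,T'\in\mathcal G$, the triples that admit such a set with $T(A)=T$ and $T(A^{\mathsf c})=T'$ have total weight at most $N^{64c}$.*

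*Proof.* Call a link *partial* if $1_A$ takes both values on it. There are at most $2c$ partial links. Let $L(A)$ consist of the links contained in $A$, together with the partial links on which the height increases. This rounding does not increase the variation, so $L=L(A)$ has at most $c$ arcs on the necklace.

If $1_A$ is constant on the rising part of a trail and on its falling part, balance forces the two constants to agree. Hence $1_A$, and with it $1_L$, is constant on all but at most $2c$ trails. Each exceptional trail can have two extra boundary points where it was cut. So $L$ has at most $6c$ boundary points on the original trails.

Let $X$ be $G$ with $L$ applied, and write its degrees as $k_i+\delta_i$. Then $\sum_i\delta_i=0$ and $\sum_i|\delta_i|\le6c$. The rounding added only ascending pieces and removed only descending ones. The flux of $L$ is therefore nonnegative on every trail, which gives
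$$\sum_{i:\ \operatorname{rank}(i)>y}\delta_i\ge0\qquad\text{for every }y. \tag{7}$$

Suppose $\delta\ne0$. Let $v$ be the highest-ranked vertex with $\delta_v\ne0$, so that $\delta_v>0$. Let $u$ be the highest-ranked vertex with $\delta_u<0$. Since $k_v\ge k_u$, the current degree of $v$ exceeds that of $u$ by at least two. So $v$ has a neighbour $x\ne u$ that is not adjacent to $u$. Take the first such $x$ and replace $vx$ by $ux$. This preserves Eq. 7 and lowers $\sum|\delta_i|$ by two. After at most $3c$ repairs we reach a graph $T(A)\in\mathcal G$ with $|T(A)\triangle X|\le6c$.

Rounding changes the statistic by at most $4c$, and the repairs change it by at most $6c$. This proves (a).

The graph $T(A)$ depends only on $L$, which has at most $2(N^2)^{2c}$ possible values. If $A\triangle A'$ has length less than one, then $L(A)$ and $L(A')$ differ only on partial links, of which there are at most $4c$. These account for $8c$ vertex pairs and the repairs for $12c$. This proves (b).

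For (c), let $Y$ be $G$ with the complement of $L$ applied. Then $X\triangle Y=G\triangle G'$ and $X\cap Y=G\cap G'$. The complement of $L$ differs from $L(A^{\mathsf c})$ only on partial links, so $|Y\triangle T'|\le10c$. We reconstruct the triple from $(T,T')$ in three steps.

1. There are at most $N^{12c}N^{20c}$ choices for $(X,Y)$. This choice determines the numbers $a_v$.
2. Every pair of $\psi$ has one edge in $X$ and one in $Y$, except at the boundary points of $L$. There are at most $(N^3)^{6c}$ choices for the exceptional pairs, and at most $\prod_va_v!$ for the others. The ordered list of trails is now known.
3. For each trail, record one bit: whether the link containing its smallest edge was applied. Together with $X$, this tells us whether that edge is in $G$, and alternation then determines $G$ and $G'$ on the trail. Along the trails on which $1_L$ is constant, the bits change at most $2c$ times. The exceptional trails add at most $4c$ changes. So there are at most $2(N^2)^{6c}$ bit sequences.

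The factor $\prod_va_v!$ cancels the weight, and $2N^{62c}\le N^{64c}$. ∎

## IV. CONCAVITY OF THE ENTROPY

### A. Midpoints

The Hobby–Rice theorem [20] states that, given $m$ integrable real functions on an interval, one can cut the interval at no more than $m$ points and divide the pieces into two groups, so that each function has the same integral over both groups.

Apply it to a necklace, opened at any point, with the $q$ components of $\mu$ and the $q$ measures $dh,\dots,d(h^q)$. Let $A$ be one of the groups. On the circle it has an even number of boundary points, at most $2q+1$, so it has at most $q$ arcs. Moreover $\int_Ad(h^j)=\frac12\oint d(h^j)=0$ for $j\le q$. By Lemma 1, $A$ is balanced.

By Lemma 2(a), the matrices of both $T(A)$ and $T(A^{\mathsf c})$ lie within $10q$ of $[e(G)+e(G')]/2$. Now sum the weights of all triples with $e(G)=e$ and $e(G')=e'$. Lemma 2(c) gives
$$\Omega(e)\,\Omega(e')\le N^{64q}\Bigg[\sum_{\|z-(e+e')/2\|\le10q}\Omega(z)\Bigg]^2. \tag{8}$$
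The sum has at most $N^{2q}$ nonzero terms. So for graphical $e,e'$, some graphical $z$ within $10q$ of their midpoint satisfies
$$\mathcal S(z)\ge\tfrac12[\mathcal S(e)+\mathcal S(e')]-34q\ln N. \tag{9}$$

### B. Proof of Theorem 1

Say that a point $(x,s)$ has *defect at most $d$* if some graphical $e$ satisfies $\|e-x\|\le10qd$ and $\mathcal S(e)\ge s-34qd\ln N$. By Eq. 9, the midpoint of points with defects at most $d$ and $d'$ has defect at most $(d+d')/2+1$.

Suppose both ends of a segment have defect at most $d$. Each interior dyadic point of the segment is the midpoint of one end and a dyadic point of lower order. By induction, all dyadic points have defect at most $d+2$. The condition is closed, so the same holds on the whole segment. It follows that a convex combination of $2^j$ points of defect zero has defect at most $2j$.

Let $p_e$ be the distribution of $e(G)$ in the soft ensemble at $x$. By the chain rule,
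$$\mathcal S_{\rm soft}(x)\le\sum_ep_e\mathcal S(e)+2q\ln N.$$
Maximize the sum over all distributions $p$ with mean $x$. This linear program has a solution supported on at most $q+1$ matrices. Hence $(x,\mathcal S_{\rm soft}(x)-2q\ln N)$ has defect at most $2\lceil\log_2(q+1)\rceil$, which gives Eq. 1. ∎

### C. Directed graphs

Theorem 1 also holds for loopless directed graphs with prescribed in- and out-degrees, with $q=B^2$ and $\|e\|=\sum|e_{rs}|$. Incoming and outgoing edges are paired separately. A link replaces $u\to x$ by $v\to x$, and vertices are ranked by out-degree. In a repair, the out-degree of $v$ exceeds that of $u$ by at least two, so some out-neighbour $x\ne u$ of $v$ is not an out-neighbour of $u$. The remaining steps are unchanged.

## V. CONTINUOUS NECKLACE SPLITTING

To control the dynamics we must travel all the way from $G$ to $G'$. Repeated bisection would make the number of arcs grow with $N$, and Lemma 2 would then lose more than a polynomial factor. We show that boundedly many arcs suffice.

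Consider a loop carrying an $\mathbb R^q$-valued measure $\gamma$, with bounded density and total mass zero. An integer step function $f$ is *admissible* if it is balanced and $\int f\,d\gamma=0$.

Two admissible functions are *$(V,M)$-linked* if, for every $\epsilon>0$, they are joined by a finite sequence of admissible functions with variation at most $V$, values in $[0,M]$, and consecutive $L^1$ distances at most $\epsilon$. Here $V$ and $M$ are integers.

**Theorem 4.** *The constant functions $0$ and $1$ are $(2c,1)$-linked, where $c=O(q^4)$ depends only on $q$.*

We first build a path of functions with large integer values, and then round it. We use three topological facts.

**(F1) Mountain climbing** [21]. Let $h_1,h_2:[0,1]\to[0,1]$ be continuous, constant on no interval, and fix $0$ and $1$. Then there are continuous $u_1,u_2:[0,1]\to[0,1]$, fixing $0$ and $1$, with $h_1\circ u_1=h_2\circ u_2$.

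**(F2) Browder's theorem** [22]. If $Q$ is a closed cube and $\Psi:[0,1]\times Q\to Q$ is continuous, then $\{(t,s):\Psi(t,s)=s\}$ contains a connected set meeting both $t=0$ and $t=1$.

**(F3) Borsuk–Ulam with a parameter** (see [23]). If $\Psi:[0,1]\times S^m\to\mathbb R^m$ is continuous and odd in its second argument, then its zero set contains a connected set meeting both $t=0$ and $t=1$.

We recall why (F3) holds. For a generic smooth odd map, the zero set modulo the antipodal map is a compact one-manifold with an odd number of boundary points at each end. Some arc therefore joins the two ends, and it lifts to $[0,1]\times S^m$. The general case follows by approximation and a Hausdorff limit.

### A. Halving a path

**Lemma 3.** *Let $f$ and $g$ be $(V,2M)$-linked, with $f$ even-valued. Let $\nu$ be an $\mathbb R^2$-valued measure with bounded density. Then $f/2$ is $(2V+2q+4,\,M)$-linked to a function $g'$ satisfying*
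$$|g'-g/2|\le\tfrac12,\qquad\int g'\,d\nu=\tfrac12\int g\,d\nu. \tag{10}$$

*Proof.* Put $r=V+q+2$ and $m=r+q+2$. The measure $\Gamma=(\gamma,\nu,dh,\dots,d(h^r))$ has $m$ components.

For $x\in S^m$, cut the loop, starting from a fixed point, into consecutive intervals of relative lengths $x_0^2,\dots,x_m^2$. Let $\sigma_x$ equal $\operatorname{sgn}x_i$ on the $i$th interval. The map $x\mapsto\sigma_x$ is odd and continuous in $L^1$. For an integer step function $u$, put
$$R_xu=\tfrac12\big(u+\sigma_x1_{\{u\text{ odd}\}}\big).$$
This rounds $u/2$ up where $\sigma_x=1$ and down elsewhere. If $\operatorname{var}u\le V$, then $\operatorname{var}R_xu\le V+m+1=2r+1$. The variation of an integer function on a circle is even, so $\operatorname{var}R_xu\le2r$.

Let $\mathcal K$ be the set of integer step functions with values in $[0,M]$ and variation at most $2r$. It is compact in $L^1$. By Lemma 1, its admissible members are exactly those with zero integral against $\gamma,dh,\dots,d(h^r)$.

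Take a linking sequence $f=f_0,\dots,f_p=g$ with steps at most $\epsilon$. Define
$$\Psi(j,x)=\int\sigma_x1_{\{f_j\text{ odd}\}}\,d\Gamma,$$
and interpolate linearly to all $t\in[0,p]$. By (F3), there is a sequence of zeros $(t_i,x_i)$, with arbitrarily small steps, running from $t=0$ to $t=p$.

The functions $R_{x_i}f_{\lfloor t_i\rfloor}$ lie in $\mathcal K$, and we can make their consecutive distances at most $2\epsilon$. The first is $f/2$. The last is admissible and satisfies Eq. 10. Since $\Psi(\lfloor t_i\rfloor,x_i)=O(\epsilon)$, each of them has integrals $O(\epsilon)$ against $\gamma,dh,\dots,d(h^r)$.

By compactness, they are therefore uniformly within $o(1)$ of admissible members of $\mathcal K$ as $\epsilon\to0$. Replace the intermediate functions by such members, and let $g'$ be a subsequential limit of the last function. ∎

### B. Shrinking the support

**Lemma 4.** *There is an integer $V=O(q^4)$, depending only on $q$, with the following property. Given $p$ marked points on the loop, the constant $1$ is $(V,2)$-linked to the indicator of a set $A$ that has at most half the length of the loop, and whose closure contains at most $p/2+V$ marked points.*

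*Proof.* Apply (F1) to the two routes from a minimum of $h$ to a maximum. The arc between the two climbers has ends of equal height, so it is balanced. We obtain an $L^1$-continuous family $a_t$, $0\le t\le1$, of indicators of balanced arcs, with $a_0=0$ and $a_1=1$.

Let $y(t)=\int a_t\,d\gamma$, and let $d\le q$ be the dimension of the span of these vectors. Choose $t_1,\dots,t_d$ so that $y(t_1),\dots,y(t_d)$ span a parallelepiped of maximum volume. By Cramer's rule, every $y(t)$ has coordinates in $[-1,1]$ in this basis. Put also $t_0=1$, so that $y(t_0)=0$.

For $s\in\mathbb R$ and $0\le i\le d$, define
$$b_i(s)=\lfloor s\rfloor\,a_{t_i}+a_{(s-\lfloor s\rfloor)t_i}.$$
This is a balanced integer function that depends continuously on $s$. Its $\gamma$-integral differs from $s\,y(t_i)$ by at most $2$ in each coordinate. For $z\ge0$ and $s\in\mathbb R^d$, put
$$g(z,s)=b_0(z)+\sum_{i=1}^db_i(s_i).$$
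In our coordinates, $s-\int g(z,s)\,d\gamma$ always lies in the cube $Q=[-2q-2,\,2q+2]^d$. With $K=1+q(2q+3)$, we have
$$|g(z,s)-z|\le K,\qquad\operatorname{var}g(z,s)\le2K\qquad(s\in Q).$$

Let $M$ be the least power of two with $M\ge8K$. By (F2), there is a connected set of pairs $(z,s)\in[0,3M/4]\times Q$, meeting both ends, on which $g(z,s)$ is admissible. This is immediate if $d=0$. Let $g_0$ be the function at one of its points with $z=0$.

The admissible functions $M+g_0-g(z,s)$ are within $2K\le M/4$ of the constant $M-z$. They show that the constant $M$ is $(4K,2M)$-linked to a function with values in $[0,M/2]$.

Choose disjoint small arcs around the marked points. Let the first component of $\nu$ be length, and let the second spread unit mass uniformly over each small arc. Apply Lemma 3 a total of $\log_2M$ times. At each application, the variation bound plus $2q+4$ doubles. Thus, with
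$$V=M(4K+2q+4)=O(q^4),$$
the constant $1$ is $(V,2)$-linked to a function which, by Eq. 10, is an indicator $1_A$. The set $A$ carries at most half of each component of $\nu$.

In particular, at most $p/2$ of the small arcs lie inside $A$. At most $V$ others contain a boundary point of $A$. ∎

### C. Proof of Theorem 4

We iterate Lemma 4. To keep the cuts from accumulating, we close the remaining set into a circle at each stage. This adapts an idea of Stromquist and Woodall [24].

At stage $j$ we have an admissible subset $A_j$ of the original loop, and a loop $C_j$ made by cutting $A_j$ into intervals and rearranging them. The measure $\gamma$ is carried along. The loop $C_j$ has its own height and has $p_j$ seams between the intervals. We maintain the property that a balanced function on $C_j$, extended by zero, is balanced on the original loop. Initially $A_0=C_0$ is the whole loop and $p_0=0$.

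Apply Lemma 4 to $C_j$ with the seams marked, and call the resulting set $A_{j+1}$. If it is empty, stop. Otherwise it has at most $V/2$ arcs in $C_j$. By Lemma 1, their ends can be matched to their starts at equal heights. Glue them accordingly into at most $V/2$ loops, and stack these to form $C_{j+1}$.

A balanced function on $C_{j+1}$ has zero flux on each glued loop, and hence on $C_j$. So the required property is maintained. Also, $\gamma$ has total mass zero on $C_{j+1}$. Gluing and stacking create at most $3V/2$ seams, so
$$p_{j+1}\le p_j/2+5V/2.$$
It follows that $p_j\le5V$ for all $j$.

A function on $C_j$ with values in $[0,2]$ and variation at most $V$ has variation at most $V+4p_j\le21V$ on the original loop. So $1_{A_j}$ and $1_{A_{j+1}}$ are $(21V,2)$-linked there. The length of $A_j$ tends to zero, and therefore $1$ and $0$ are $(21V,2)$-linked.

The reflection $f\mapsto2-f$ links $1$ to $2$ in the same way, so $0$ is linked to $2$. One more application of Lemma 3 shows that $0$ and $1$ are $(42V+2q+4,\,1)$-linked. ∎

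## VI. REWIRING DYNAMICS

### A. Convex energies

**Proposition 1.** *Let $e(G)$ be any statistic of the form in Eq. 6. Let $U$ be convex and $\Lambda$-Lipschitz on the convex hull of its values. Then $\tau\le\tau_0$, where $\tau_0=\exp[O(q^4)(\Lambda+\ln N)]$.*

*Proof.* Take a triple $(G,G',\psi)$ with $G\ne G'$, whose necklace has length $\ell$. Apply Theorem 4 to
$$\gamma(A)=\mu(A)-\frac{|A|}{\ell}\,[e(G')-e(G)].$$
With Lemma 2(b), this gives a sequence of graphs $T_j=T(A_j)$ from $G$ to $G'$ with $|T_j\triangle T_{j+1}|\le20c$. After erasing cycles from the sequence, the $T_j$ are distinct and number at most $N^{5c}$.

Put $T_j'=T(A_j^{\mathsf c})$ and $t=|A_j|/\ell$. By Lemma 2(a), $e(T_j)$ lies within $10c$ of $(1-t)e(G)+te(G')$, and $e(T_j')$ lies within $10c$ of $te(G)+(1-t)e(G')$. Convexity and the Lipschitz bound give
$$\pi(G)\pi(G')\le\exp(20c\Lambda)\,\pi(T_j)\pi(T_j'). \tag{11}$$

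For a function $\varphi$ on $\mathcal G$, let $\omega(T)$ be the maximum of $[\varphi(T)-\varphi(\tilde T)]^2$ over $\tilde T\in\mathcal G$ with $|T\triangle\tilde T|\le20c$. By the Cauchy–Schwarz inequality,
$$[\varphi(G)-\varphi(G')]^2\le N^{5c}\sum_j\omega(T_j).$$
Multiply by $\pi(G)\pi(G')$ and by the weight of the triple, and sum over triples. Use Eq. 11, group the terms by $(T_j,T'_j)$, and apply Lemma 2(c). Since $\sum_{T'}\pi(T')=1$, we get
$$\operatorname{Var}_\pi(\varphi)\le N^{69c}\exp(20c\Lambda)\sum_T\pi(T)\,\omega(T). \tag{12}$$

Two simple graphs with the same degrees that differ in $d$ vertex pairs are joined by at most $d/2$ swaps [25]. So the graph attaining $\omega(T)$ is reached from $T$ in at most $10c$ swaps. Along them $\pi$ changes by a factor of at most $\exp(40c\Lambda)$. A given swap is used in this way by at most $N^{40c}$ graphs $T$. Therefore
$$\sum_T\pi(T)\,\omega(T)\le10c\,N^{40c+4}\exp(40c\Lambda)\,\mathcal D_\pi(\varphi).$$
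Together with Eq. 12 and $c=O(q^4)$, this proves the proposition. ∎

### B. Arbitrary energies: proof of Theorem 2

The convex case is Proposition 1. Write $n=N^{2q}$, which bounds the number of graphical matrices.

*Upper bound.* Let $w(G)=\exp[-U(e(G))]$. Fix $\varphi$ and write $\mathcal D=\mathcal D_w(\varphi)$. For each graphical $x$, introduce the weights
$$w_x(G)=\exp\big[-U(x)-\Lambda\|e(G)-x\|\big].$$
We have $w_x\le w$, with equality when $e(G)=x$. In particular, the total mass of $w_x$ is at least $\exp[-\mathcal F(x)]$.

Let $\pi_x$ be $w_x$ normalized, and let $\varphi_x$ be the mean of $\varphi$ under $\pi_x$. The energy of $w_x$ is convex, so Proposition 1 and Eq. 4 give
$$\sum_Gw_x(G)[\varphi(G)-\varphi_x]^2\le\tau_0\mathcal D_{w_x}(\varphi)\le\tau_0\mathcal D. \tag{13}$$
If $\|y-z\|\le4$, then $\pi_z\le\exp(8\Lambda)\pi_y$. Hence
$$(\varphi_z-\varphi_y)^2\le\sum_G\pi_z(G)[\varphi(G)-\varphi_y]^2\le\exp[8\Lambda+\mathcal F(y)]\,\tau_0\mathcal D.$$

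Each $x$ is joined to $x^*$ by a path of at most $n$ steps on which $\mathcal F\le\mathcal F(x)+\Delta$. Summing along it gives
$$\exp[-\mathcal F(x)]\,(\varphi_x-\varphi_{x^*})^2\le n^2\exp(8\Lambda+\Delta)\,\tau_0\mathcal D. \tag{14}$$
Now split $\mathcal G$ according to $x=e(G)$, and use Eqs. 13 and 14:
$$\sum_Gw(G)[\varphi(G)-\varphi_{x^*}]^2\le2n\big[1+n^2\exp(8\Lambda+\Delta)\big]\tau_0\mathcal D.$$
Dividing by the total mass of $w$ gives the upper bound in Eq. 5.

*Lower bound.* The chain is lazy, so $\tau\ge1$ and we may assume $\Delta>0$. Write $\pi(x)$ for the probability that $e(G)=x$.

Let $x$ attain the maximum defining $\Delta$. Let $\mathcal C$ be the set of matrices reachable from $x$ by paths on which $\mathcal F<\mathcal F(x)+\Delta$. Then $x\in\mathcal C$ and $x^*\notin\mathcal C$. The indicator $\varphi$ of the event $e(G)\in\mathcal C$ thus has variance at least $\pi(x)\pi(x^*)\ge\pi(x)/n$.

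Any swap leaving this event ends at a matrix $y$ with $\pi(y)\le\pi(x)\exp(-\Delta)$. By reversibility, $\mathcal D_\pi(\varphi)\le n\pi(x)\exp(-\Delta)$. Hence $\tau\ge n^{-2}\exp\Delta$. ∎

## VII. SAMPLING WITH HARD CONSTRAINTS

### A. Proof of Theorem 3

Use the convex energy $U(x)=\beta\|x-e\|$, with partition function $Z(\beta)$, and put $\beta^*=\Lambda+2q\ln N$. At $\beta=\beta^*$, Eq. 2 shows that each graphical $e'\ne e$ contributes at most $N^{-2q}\Omega(e)$ to $Z$. So the event $e(G)=e$ has probability $p\ge1/2$, and conditional on it $G$ is uniform.

Start from any $G_0\in\mathcal G$, found by the Havel–Hakimi algorithm. Run the chain for the time given by Proposition 1, and repeat if the matrix is wrong. This is the required sampler.

To count, write
$$\Omega(e)=p\,\frac{Z(\beta^*)}{Z(0)}\,|\mathcal G|.$$
The factor $p$ is estimated by sampling. For the ratio, raise $\beta$ from $0$ to $\beta^*$ in increments of at most $N^{-2}$. Each successive ratio is the mean of a variable with values in $[\exp(-1),1]$, under a distribution that we can sample. Polynomially many samples therefore give the product with relative error $O(\epsilon)$.

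To estimate $|\mathcal G|$, apply the same procedure to the energy $\beta|G\setminus G_0|$, which is covered by Proposition 1 with $q=1$. At most $N^{4j}$ graphs have $|G\setminus G_0|=j$, so at $\beta=5\ln N$ the partition function lies in $[1,2]$. Its inverse is the probability of $G_0$, which can be estimated directly. ∎

### B. Stable matrices

Let $k_{\max}$ be the largest degree, and let $J$ be the sum of the $k_{\max}$ largest degrees, a parameter familiar from switching arguments [26].

**Proposition 2.**

*(a) If $G$ is drawn from a Gibbs ensemble with a $\Lambda$-Lipschitz energy, then $e(G)$ is $[\Lambda+(2q+1)\ln N]$-stable with probability at least $1-1/N$.*

*(b) Let $x\in\mathcal P$ and $0<\delta\le1$. Suppose that every point of the affine hull of $\mathcal P$ within $\delta E$ of $x$ belongs to $\mathcal P$. Then some $(8\rho\ln N/\delta)$-stable matrix lies within $\rho$ of $x$.*

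*(c) Let $e$ be a symmetric integer matrix with even diagonal and with $\sum_se_{rs}=\sum_{i\in r}k_i$ for every $r$. If all $e_{rs}\ge4J$, then $e$ is graphical and $(2\ln N)$-stable.*

Parts (a) and (b) make no sparsity assumption. For (c), suppose the $i$th largest degree is $O((N/i)^{1/(\alpha-1)})$, as for a power law with any exponent $\alpha>2$. Then $J=o(N)$, so for large $N$ every consistent matrix with entries of order $N$ is covered.

*Proof.* (a) With probability at least $1-1/N$, the observed matrix $e$ has probability at least $N^{-2q-1}$. In that case, for every graphical $e'$,
$$\mathcal S(e')-U(e')\le\mathcal S(e)-U(e)+(2q+1)\ln N.$$
Equation 2 follows, since distinct matrices are at distance at least one.

(b) We have $0\le\mathcal S_{\rm soft}\le2E\ln N$. Given $y\in\mathcal P$, extend the segment from $y$ to $x$ by a distance $\delta E$ beyond $x$. Concavity gives
$$\mathcal S_{\rm soft}(y)\le\mathcal S_{\rm soft}(x)+\frac{2\ln N}{\delta}\|y-x\|.$$
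Take $e$ from Theorem 1. For graphical $e'\ne e$,
$$\mathcal S(e')\le\mathcal S(e)+4\rho\ln N+\frac{2\ln N}{\delta}\big(\rho+\|e'-e\|\big),$$
which implies the claim.

(c) Let $G\in\mathcal G$ have $d=e(G)-e\ne0$. The rows of $d$ sum to zero, so there are blocks $r,s,t,u$ with $d_{rs}>0$, $d_{st}<0$ and $d_{tu}>0$.

We can arrange that $\{r,s\}$ and $\{t,u\}$ account for two distinct surplus edges. Indeed, these pairs coincide only if $t=s$ and $u=r$. Then $d_{ss}\le-2$, so either $d_{rs}\ge2$ or another $u$ is available.

Fix an edge $ij$ with $i\in r$ and $j\in s$. We seek an oriented edge $(a,b)$, with $a\in t$ and $b\in u$, such that $a$ is outside the closed neighbourhood of $j$ and $b$ is outside that of $i$. These conditions exclude at most $2(J+k_{\max})\le4J$ of the $e_{tu}(G)>4J$ candidates. Swapping $ij,ab$ for $ja,bi$ then lowers $\|d\|$ by at least two.

Thus every graph with matrix $e'$ is within $\|e'-e\|/2$ swaps of a graph with matrix $e$. At most $N^{4m}$ graphs lie within $m$ swaps of a given one, so $\Omega(e')\le N^{2\|e'-e\|}\Omega(e)$. ∎

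## VIII. CONCLUSION

For every degree sequence, the blockmodel entropy is concave in the edge counts, up to a displacement depending only on $B$ and an error logarithmic in $N$. For fixed $B$ and energies with Lipschitz constant $O(\ln N)$, the free energy determines the relaxation time of edge rewiring up to a polynomial factor. In this setting, any superpolynomial slowdown comes from a barrier in $U-\mathcal S$.

The exponents are large, and we have not tried to optimize them. The partition is held fixed throughout, so the results do not address chains that move vertices between blocks. Theorem 3 gives polynomial time only for $O(\ln N)$-stable matrices, and we leave open whether every graphical matrix can be treated in polynomial time for fixed $B$.
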